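# Tonic firing and bistability for the Izhikevich phase model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field reductions of Izhikevich networks send the threshold and reset to $\pm\infty$, which turns each neuron into a phase model. In this letter, we show that this model is well defined, despite the divergence of its recovery variable, and classify its repetitive firing under constant drive. For every recovery rate $a>0$ and sensitivity $b$, it has at most two tonic orbits, at most one of which is stable, and it cannot burst repetitively. In units where the capacitance is one, it is bistable over a range of drives for every value of the spike-triggered jump if and only if $b\ge a/2$. Its minimum firing rate is non-zero for every jump if and only if $b\ge 3a/4$. The bound of two tonic orbits also holds for the original model, under explicit lower bounds on the reset and threshold.

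## Introduction

Next generation neural mass models are attractive because they are derived from spiking neurons, and so should inherit the properties of those neurons. The Ott–Antonsen and Lorentzian ansätze [1,2] achieve this for the quadratic integrate-and-fire neuron, and have been applied, as approximations, to the Izhikevich neuron [3,4]. Byrne [5] wrote down the phase model behind these reductions, and pointed to the variety of Izhikevich firing patterns [6] as their main advantage. This raises the question of which firing patterns survive the phase transformation.

It is not obvious that the phase model has any dynamics beyond its first spike. Touboul [7] showed that the recovery variable diverges logarithmically with the voltage, so that the threshold cannot be sent to infinity at a fixed reset. For a finite reset, firing patterns have been studied through the adaptation map [8], sufficient conditions for contraction [9], and averaging over slow recovery [10]. More recently, Cheng and Campbell [11] located the onset of bistability numerically for one family of parameters. Below threshold the model is the Bogdanov–Takens system, which has at most one limit cycle [12,13]. We know of no corresponding bound, valid for all drives, on the number of *tonic orbits*, that is, periodic orbits with one spike per period.

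In this letter we first show that the divergences before and after a spike cancel. We then prove that, under constant drive, the phase model has at most two tonic orbits and at most one stable one. No separation of time scales is assumed. This leads to exact thresholds for robust bistability and for a non-zero minimum firing rate, at one half and three quarters of the Bogdanov–Takens value of $b$. When the neuron is bistable, an infinite network with Lorentzian drives has a continuum of asynchronous states. Finally, we carry the bound of two orbits over to a finite threshold and reset, provided these are not too low.

## Phase description at the spike

The Izhikevich neuron is given by
$$C_m\dot v=k(v-v_\theta)(v-v_r)-u+\eta,\qquad \dot u=a(b(v-v_r)-u),$$
with $v\to v_{reset}$ and $u\to u+u_{jump}$ when $v$ exceeds $v_{th}$. Let $\ell=k(v_\theta-v_r)/2$. We take $k(v-v_r)-\ell$, $ku-b\ell$, $t/C_m$ and $aC_m$ as the new $v$, $u$, $t$ and $a$, and rescale the threshold and reset along with $v$. This gives
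$$\dot v=v^2-u+I,\qquad \dot u=a(bv-u),\tag{1}$$
with drive $I=k\eta-\ell^2-b\ell$ and jump $d=ku_{jump}$. Throughout, $a>0$, while $b$, $d$ and $I$ are arbitrary real constants.

In terms of $y=\dot v$, the model reads
$$\dot v=y,\qquad \dot y=(2v-a)y+aP,\qquad P=v^2-bv+I.\tag{2}$$
Three values of the drive will be important,
$$I_{SN}=\frac{b^2}{4},\qquad I_H=\frac{ab}{2}-\frac{a^2}{4},\qquad I_L=\frac{ab}{4}-\frac{a^2}{16}.$$
Equilibria exist for $I\le I_{SN}$, at the roots $v_-\le v_+$ of $P$. The rest state $v_-$ is linearly stable for $I<I_{rest}$, where $I_{rest}=I_{SN}$ if $b\le a$ and $I_{rest}=I_H$ if $b>a$.

The phase model is obtained by setting $v=\tan(\theta/2)$. For $b\neq0$ the equation for $u$ then has a non-integrable singularity at $\theta=\pm\pi$. We remove it by defining
$$w=I-u+\frac{ab}{2}\log(1+v^2).$$
With $p=I-u=w+ab\log|\cos(\theta/2)|$, we find
$$\frac{dw}{d\theta}=\frac{a(I-p)+\frac{ab}{2}(p-1)\sin\theta}{1-\cos\theta+(1+\cos\theta)p},\tag{3}$$
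where the denominator is $\dot\theta$. For bounded $(w,a,ab,I)$, the denominator tends to $2$ as $\theta\to\pm\pi$. The right-hand side and its derivatives in these four quantities are bounded there by powers of $|\log|\cos(\theta/2)||$, which are integrable. Picard iteration therefore gives a unique local solution for each value of $w$ at $\theta=\pm\pi$, depending smoothly on that value and on the parameters.

A finite reset lowers $w$ by $d+\frac{ab}{2}\log[(1+v_{th}^2)/(1+v_{reset}^2)]$. Hence, the limit $v_{th}=-v_{reset}\to\infty$ gives the rule
$$w\to w-d\quad\text{when }\theta\text{ increases through }\pi,\tag{4}$$
which completes the definition of the phase model. If instead $v_{th}/|v_{reset}|\to\lambda\in(0,\infty)$, then $d$ is replaced by $d+ab\log\lambda$, so negative jumps are also relevant. A similar logarithm appears in the mean voltage of quadratic neurons with asymmetric spikes [14].

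We will use three facts about the orbits of (2).

**(A)** If $y\ge cv^2$, with $c>0$, as $v\to\infty$ or as $v\to-\infty$, then $w$ has a finite limit there. Indeed, $du/dv=a(bv-u)/y$ and Gronwall's inequality give $u=O(\log|v|)$, so the right-hand side of (3) is integrable.

**(B)** An orbit with $y\ge0$ at a point to the right of all equilibria goes on to spike, with finite $w$. Here $P>0$, so $y$ is positive from then on. If $v$ remained bounded, so would $u$, and the orbit would tend to an equilibrium. Hence $v\to\infty$ with $dy/dv\ge 2v-a$. This takes finite time, and (A) applies.

**(C)** The voltage increases strictly between consecutive spikes. Suppose an orbit arrives from $v=-\infty$ and first reaches $y=0$ at $v=v_1$. Then $\dot y<0$ there, and the orbit enters the part of $\{v<v_1\}$ lying below its own past. It cannot leave, as it cannot cross itself and $\dot v<0$ on the half-line $v=v_1$, $y<0$. It also remains bounded, because $|u|$ is at most linear in $\sup|v|$, whereas $\dot v$ is quadratic in $v$.

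## Return map

From here on, $w$ denotes the value just after a spike. By (B) and (C), another spike follows exactly when the orbit is a positive graph $y(v)$ over the whole real line. With $x=v-a/2$ and $\mu=I-I_H$, this graph solves
$$y'=2x+\frac{aP}{y},\qquad P=x^2+(a-b)x+\mu.\tag{5}$$
Solutions of (5) cannot cross. Together with (B), this shows that the values of $w$ which lead to a spike form an open interval $(w_c,\infty)$, where possibly $w_c=-\infty$.

Let $F(w)$ be the value just before the next spike, let $T(w)=\int dv/y$ be the interspike interval, and set
$$G(w)=F(w)-w.$$
The return map is $w\mapsto F(w)-d$, so tonic orbits are the solutions of $G(w)=d$. We call such an orbit stable if $G'<0$. Note that $F$ is bounded below, since every positive graph lies above the orbit in (B) started from a fixed point of the axis $y=0$.

The derivatives $\delta=\partial y/\partial w$ and $\gamma=\partial y/\partial I$ satisfy
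$$\delta'=-\frac{aP}{y^2}\delta,\qquad \gamma'=\frac ay-\frac{aP}{y^2}\gamma,$$
with $\delta(-\infty)=1$ and $\gamma(-\infty)=0$. Both are positive, so raising $w$ or $I$ raises the whole graph. Hence $w_c$ is non-increasing in $I$, and
$$F'>0,\qquad \partial_IG>0,\qquad \partial_wT<0,\qquad \partial_IT<0.\tag{6}$$

Fast spiking is described by a rescaling. When $a=0$ and $w=1$, we have $\dot\theta=2$ and $w$ is constant. Perturbing (3) about this solution gives $G(1)=\pi a(I-1)+O(a^2+|ab|)$ and $T(1)=\pi+O(a+|ab|)$, uniformly for $|I|\le4$. Now (1) is invariant under
$$(v,u,t,a,b,I)\to(v/K,\,u/K^2,\,Kt,\,a/K,\,b/K,\,I/K^2),$$
which sends the spike value $w_K=K^2+ab\log K$ to $1$. For fixed $a$ and $b$, and large $K$, it follows that $w_K>w_c$ and
$$G(w_K)=\pi a\,\frac{I-K^2}{K}+O(1),\qquad T(w_K)=\frac\pi K+O(K^{-2}),\tag{7}$$
uniformly for $|I|\le4K^2$. In particular, $G\to-\infty$ as $w\to\infty$.

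To find the shape of $G$, we define
$$\tau(x)=\exp\Big(-\int_0^x\frac{2\xi}{y}\,d\xi\Big),\qquad E=\tau y.$$
By (5), $E'=aPE/y^2$. As $y\sim x^2$, the function $E$ has positive limits $E_{in}$ at $-\infty$ and $E_{out}$ at $+\infty$, while $\tau\to0$ at both ends. Moreover $\delta=E_{in}/E$, so
$$F'=\frac{E_{in}}{E_{out}}=\exp\Big(-\int\frac{aP}{y^2}\,dx\Big).\tag{8}$$
Differentiating with respect to $w$ and integrating by parts, we obtain
$$\frac{F''}{F'}=2\int\frac{aP\delta}{y^3}\,dx=2E_{in}\int\frac{\tau E'}{E^3}\,dx=E_{in}\int\frac{\tau'}{E^2}\,dx.\tag{9}$$

We now compare the two halves of the orbit. This idea goes back to Filippov's treatment of Liénard equations [15], but here we pair points at equal values of $\tau$. Each $\tau\in(0,1)$ is attained at two points $x_1(\tau)<0<x_2(\tau)$, and both $|x_1|$ and $x_2$ decrease with $\tau$. Let $E_1(\tau)$ and $E_2(\tau)$ be the values of $E$ at these points. Then (9) becomes
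$$\frac{F''}{F'}=E_{in}\int_0^1\big(E_1^{-2}-E_2^{-2}\big)\,d\tau.\tag{10}$$
The difference $D=E_2-E_1$ has $D(1)=0$ and $D(0)=E_{out}-E_{in}$. Since $dE/d\tau=-aP/(2x)$ on either half, the linear term of $P$ cancels, leaving
$$\frac{dD}{d\tau}=-\frac a2\big[h(|x_1|)+h(x_2)\big],\qquad h(x)=x+\frac\mu x.\tag{11}$$

If $\mu\ge0$, then $h>0$ on $x>0$, so $D(0)>0$ and $F'<1$. If $\mu<0$, then $h$ is increasing, so $D$ is strictly convex. In that case $F'\ge1$ gives $D(0)\le0$, hence $D<0$ on $(0,1)$, and (10) is negative. We have shown that
$$G'<0\ \text{ if } I\ge I_H,\qquad\qquad G''<0\ \text{ wherever } G'\ge0.\tag{12}$$
Thus $G$ has at most one critical point, and this can only be a non-degenerate maximum.

## Number of tonic orbits

It remains to examine $G$ near $w_c$. If $I>I_{SN}$, then $w_c=-\infty$ by (B), so suppose $I\le I_{SN}$. For any $v_0$, the quantity $N=y-\frac a2(v_0-v)$ satisfies
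$$\dot N=\Big(2v-\frac a2\Big)N+a\Big(v_0-b+\frac a4\Big)(v-v_0)+aP(v_0).\tag{13}$$
We take $v_0=v_+$ and write $L=\frac a2(v_+-v)$, so that $N=y-L$. As $v_++v_-=b$, wherever $y>0$ we have
$$\frac{dN}{dv}=2(v-v_-)\frac Ny+2\Big(v_--\frac a4\Big).\tag{14}$$
The line $y=L$ is invariant when $v_-=a/4$. This parameter value is known from the Bogdanov–Takens system, where it bounds the saddle-loop curve [13].

Suppose $v_-\ge a/4$. After a spike $N>0$, because $y\sim v^2$. As long as $N>0$ and $v<v_+$, we have $y>L>0$, and (14) gives $dN/dv\ge 2(v-v_+)N/y\ge-4N/a$. The orbit therefore passes $v_+$ with $y>0$, and spikes. Hence $w_c=-\infty$, and every spike is followed by another, however large the jump.

Suppose instead that $v_-<a/4$. In $v<v_+$, orbits can now cross the line only downwards, so all positive graphs satisfy $y>L$ there. Consider the orbit through a point of the line with $v<v_-$, which is consequently not a positive graph. Followed backwards, it has $N>0$ and $-dN/dv\ge2(a/4-v_-)$. Then $N/y=N/(N+L)$ is bounded below as $v\to-\infty$, and (14) gives $y\ge cv^2$. By (A), this orbit comes from a finite value of $w$, so $w_c$ is finite.

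By continuity, the orbit from $w_c$ has $y\ge L$ for $v<v_+$. As it does not spike, it converges to the equilibrium $v_+$, and so
$$T(w)\to\infty\quad\text{as } w\downarrow w_c.\tag{15}$$
Solving $v_-<a/4$ for the drive, we find that $w_c$ is finite exactly when $I$ belongs to
$$J=\begin{cases}(-\infty,I_{SN}], & b<a/2,\\ (-\infty,I_L), & b\ge a/2.\end{cases}\tag{16}$$

We define
$$H(I)=\lim_{w\downarrow w_c}G(w),\qquad M(I)=\sup_w G(w).$$
As $F$ is increasing and bounded below, both are finite for $I\in J$ and equal to $+\infty$ otherwise. There are three cases.

If $I\notin J$, then $G\to+\infty$ as $w\to-\infty$. By (12), $G'<0$ everywhere.

If $I\in J$ and $I\ge I_H$, then $G'<0$ by (12), and $H=M$.

If $I\in J$ and $I<I_H$, then $P<0$ at $v=a/2$, so we can fix $a/2<\alpha<v_+<\beta$. By (5), the contribution of $\alpha\le v\le\beta$ to $\log F'$ in (8) is
$$\log\frac{y|_{v=\alpha}}{y|_{v=\beta}}+\int_\alpha^\beta\frac{2v-a}{y}\,dv.$$
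As $w\downarrow w_c$, the first term is bounded below, and the second diverges with the time spent near $v_+$. The rest of the integral in (8) stays bounded. This is because $y$ lies above the orbit from $w_c$ for $v\le\alpha$, and above the orbit from $((v_++\beta)/2,0)$ for $v\ge\beta$. Hence $F'\to\infty$, and $G$ rises from $H$ to a single maximum $M>H$ before falling to $-\infty$.

Finally, the return map is increasing, so its iterates $w_n$ are monotone, as on the increasing branch of the adaptation map in [8]. By (6), so are the intervals $T(w_n)$. An infinite sequence of iterates is bounded, since $F$ is bounded below and $G<d$ for large $w$. Its limit is either a fixed point or $w_c$. The latter requires $d=H$ and $G<H$ near $w_c$, and hence $H=M$. We arrive at the following classification.

**Theorem 1.** *For $a>0$ and any constants $b$, $d$ and $I$, the phase model has at most two tonic orbits.*

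1. *A stable tonic orbit exists if and only if $d<M(I)$, and it is unique. For $I\notin J$ it exists for every $d$.*
2. *We have $H(I)<M(I)$ if and only if $I\in J$ and $I<I_H$. There is then one unstable tonic orbit for $H<d<M$, and one semistable tonic orbit for $d=M$. There are no other tonic orbits.*
3. *The interspike intervals of every trajectory are monotone. A trajectory that spikes infinitely often converges to a tonic orbit, unless $d=H=M$, in which case its intervals tend to infinity.*

Since $J$ contains all sufficiently negative drives, the bound of two is attained for every $a$ and $b$.

## Relationship between firing rate and drive

We now fix $a$, $b$ and $d$, and vary $I$. By (6), $M$ is non-decreasing, and the set where $M>d$ is open because $G$ is continuous. This set contains all $I>I_{SN}$.

To see that it is bounded below, take $I=-\sigma^2$ with $\sigma$ large. By (7), $G(w_K)=-\frac52\pi a\sigma+O(1)$ at $K=\sigma/2$ and at $K=2\sigma$, while $G(w_\sigma)=-2\pi a\sigma+O(1)$. The single maximum of $G$ therefore lies between $w_{\sigma/2}$ and $w_{2\sigma}$, and (7) gives $M=-2\pi a\sigma+O(1)$. Hence there is a finite $I^*$ such that
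$$d<M(I)\iff I>I^*.\tag{17}$$
Note that $I^*\in J$, because $M(I^*)\le d$.

For $I>I^*$, let $w_s(I)$ be the stable fixed point and $R(I)=1/T(w_s)$ its firing rate. As $dw_s/dI=-\partial_IG/G'>0$, it follows from (6) that $R$ is smooth and strictly increasing. For large $I$, taking $K^2=2I$ in (7) gives $w_s<w_K$, and so $R=O(\sqrt I)$.

If $I^*<I_H$, then $G$ has a non-degenerate maximum at $I=I^*$, which continues smoothly in $I$. Hence $M(I^*)=d$ and $M'(I^*)>0$. Firing is born in a saddle-node of periodic orbits, at a non-zero rate.

If $I^*\ge I_H$, then at $I=I^*$ every $w>w_c$ has $G(w)<d$. For a given $w$ this persists at slightly larger drives, so that $w_s<w$ and $R<1/T(w)$. By (15), $R\to0$ as $I\downarrow I^*$.

By (17), the neuron thus has a bistable range $I^*<I<I_{rest}$ exactly when $d<M(I_{rest})$. It has a non-zero minimum rate exactly when $d<M(I_H)$. From (16), $I_{rest}\notin J$ if and only if $b\ge a/2$. Since $I_H\le I_{SN}$ and $I_H-I_L=\frac a4(b-\frac{3a}4)$, we also have $I_H\notin J$ if and only if $b\ge3a/4$. Lastly, for $b\ge a/2$, the function $M$ is finite below $I_L$ and infinite at $I_L$. This proves the following.

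**Theorem 2.** *The phase model has a stable tonic orbit exactly for constant drives above a finite value $I^*(a,b,d)$, and its firing rate increases strictly with the drive.*

1. *If $b\ge a/2$, then $I^*<I_L\le I_{rest}$ for every $d$, so stable rest and stable firing coexist over a range of drives. Moreover, $I^*\to I_L$ as $d\to\infty$. If $b<a/2$, such a range exists if and only if $d$ is less than the finite number $M(I_{SN})$.*
2. *If $b\ge3a/4$, then for every $d$ firing begins at a non-zero rate, in a saddle-node of periodic orbits. If $b<3a/4$, this happens if and only if $d$ is less than the finite number $M(I_H)$. Otherwise the rate tends to zero at $I^*$.*

## Asynchronous network states

Next we consider the network of [5], with infinitely many neurons. The drives have a Lorentzian density $g$, with centre $I_0$ and half-width $\Delta>0$. Each neuron has its own recovery variable and receives a synaptic current $s(v_{syn}-v)$.

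By an *asynchronous state* we mean one in which $s$ is constant and almost every neuron is either at stable rest or on the stable tonic orbit, with uniformly distributed spike times. Self-consistency requires $s=\kappa r$, where $r$ is the population firing rate and $\kappa>0$ is the coupling strength.

For constant $s$, the variables $v-s/2$ and $u-bs/2$ satisfy (1) and (4), with the drive increased by
$$q(s)=s(v_{syn}-b/2)-s^2/4.$$
Suppose $I^*<I_{rest}$, and let a fraction $\chi$ of the bistable neurons at each drive be firing. The population rate is
$$r_\chi(s)=\chi\int_{I^*}^{I_{rest}}R(I)\,g(I-q(s))\,dI+\int_{I_{rest}}^\infty R(I)\,g(I-q(s))\,dI.$$
This is positive, continuous and bounded in $s$, because $R=O(\sqrt I)$ is increasing and $q$ is bounded above. Hence $s=\kappa r_{1/2}(s)$ has a positive solution. At this solution, and so at all nearby $s$, we have $\kappa r_0(s)<s<\kappa r_1(s)$. Each such $s$ is therefore self-consistent for some $\chi\in(0,1)$.

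**Corollary.** *If the neuron has a bistable range, and in particular if $b\ge a/2$, then for all $I_0$, $v_{syn}$, $\Delta>0$ and $\kappa>0$, the firing rates of the asynchronous states contain an open interval.*

In contrast, the fixed points of the mean-field equations [3,5] satisfy $v-s/2=-\Delta/(2\pi r)$, $u=bv+dr/a$, and
$$\frac{\Delta^2}{4\pi^2r^2}+\frac{b\Delta}{2\pi r}+I_0+q(\kappa r)-\frac da\,r-\pi^2r^2=0.$$
This is a quartic equation in $r$, so there are at most four of them.

## Finite threshold and reset

The comparison (11) also applies to the original model (1), with finite $v_{reset}<v_{th}$. We assume that
$$v_{reset}\ge\max\Big(\frac b2,\ b-\frac a4\Big),\qquad v_{th}+v_{reset}\ge a.\tag{18}$$
Let $f$ map the value $y_{in}$ at reset to the value $y_{out}>0$ at threshold. Tonic orbits solve $f(y_{in})-y_{in}=v_{th}^2-v_{reset}^2+d$. Writing $\tau=\exp(-\int2x\,dt)$ and $E=\tau y$, we have $\dot E=aP\tau$, and Liouville's formula gives $f'=E_{in}/E_{out}$.

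Suppose first that the reset lies to the right of all equilibria, if there are any. Spiking orbits that stay to the right of all equilibria have $\dot E>0$, so $f'<1$. Any other spiking orbit has $y_{in}<0$, so $f'<0$. Such an orbit turns at some $v<v_-$. It does not turn again, as it would then be trapped by its own past, as in (C).

Each of these two families occupies an interval of $y_{in}$. Indeed, an orbit that starts between two members of a family is confined between them, in a strip free of equilibria, until it reaches threshold. As $f'<1$, each family contains at most one tonic orbit.

In the remaining case, $v_-\le b/2\le v_{reset}\le v_+$. Suppose that $y\le0$ at some time before a spike, and let $v_0\in[v_{reset},v_+]$ be the voltage at the first such time. Equation (13) and
$$\frac{d}{dt}(v-v_0)=N-\frac a2(v-v_0)$$
form a linear system for $(N,v-v_0)$ along the orbit. Its off-diagonal coefficients are non-negative by (18), and its forcing $aP(v_0)$ is non-positive. Both components start non-positive and so remain non-positive, and there is no spike. The spiking orbits are therefore positive graphs, and they occupy an interval of $y_{in}$. By Rolle's theorem, it suffices to show that $f''<0$ whenever $f'=1$.

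If $f'=1$, then $E_{in}=E_{out}$, so $P$ must change sign along the orbit. It does so once, from negative to positive, and hence $0<E<E_{in}$ between reset and threshold. As in (9),
$$f''=E_{in}\int\tau'\,\big(E^{-2}-E_{in}^{-2}\big)\,dx,\tag{19}$$
where the bracket is positive. If $v_{reset}\ge a/2$, then $\tau'<0$ and we are done.

Otherwise, we regard $y$ and $P$ as functions of $x$, and normalise $\tau$ to be $1$ at $x=0$. The reset is at some $x=-\rho<0$, and by (18) the threshold is at $x\ge\rho$. We claim that $\tau_{out}\le\tau_{in}$. The difference $Y(x)=y(x)-y(-x)$ satisfies $Y(0)=0$ and
$$Y'=\frac{aP(-x)}{y(x)y(-x)}\,Y+\frac{2a(x^2+\mu)}{y(x)}.$$
The last term can only change sign from negative to positive. So either $Y\le0$ on $[0,\rho]$, or $Y(\rho)>0$ and $\rho^2+\mu>0$.

In the first case $\tau_{out}\le\tau(\rho)\le\tau(-\rho)=\tau_{in}$. In the second, $P(\rho)=2(\rho^2+\mu)-P(-\rho)>0$, so $P>0$ and $y'>0$ for $x\ge\rho$. Then $y_{out}>y_{in}$, and $E_{out}=E_{in}$ proves the claim.

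It follows that $D=E_2-E_1$ is defined on $[\tau_{in},1]$, with $D(\tau_{in})=E_2(\tau_{in})-E_{in}\le0$ and $D(1)=0$. By (11), this forces $\mu<0$, and convexity gives $D<0$ in between. In (19), the negative contribution from $x>0$ thus has both the larger bracket and at least as large a range of $\tau$ as the positive contribution from $x<0$. Hence $f''<0$.

**Theorem 3.** *If a finite threshold and reset satisfy (18), then the Izhikevich model (1) has at most two tonic orbits, for every constant drive and every jump.*

## Discussion

In this work, we give a meaning to the Izhikevich phase model and classify its repetitive firing under constant drive. The phase transformation retains spike-frequency adaptation, bistability, and both zero and non-zero onset rates. It removes repetitive bursting, chattering and chaotic firing. In a network of phase neurons with constant background drives, these patterns can only arise from the coupling.

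For the regular spiking, intrinsically bursting and chattering cells of [6], the scaled values of $(a,b,v_{reset},v_{th})$ are $(3,-2,0,59.5)$, $(1.5,5,4.8,132)$ and $(1.5,1,15,112.5)$, respectively. All three satisfy (18). Under the phase transformation, the last two become bistable tonic neurons, and the intrinsically bursting cell has a non-zero minimum rate, whatever the jump.

The threshold $b=a/2$ is also visible at a finite reset. Varying $b$ in the regular spiking cell, Cheng and Campbell [11] found numerically that bistability begins at $b\approx1.51$. This is far from the Bogdanov–Takens value $a=3$, but very close to $a/2=1.5$. Although Theorem 2 does not cover their model, (13) with $v_0=v_+$ gives a one-sided explanation. If $b\le a/2$ and equilibria exist, a reset with $v\le v_+$ and $\dot v\le0$ is never followed by a spike.

The asynchronous states constructed above place each neuron on an attractor at fixed synaptic conductance. We have not determined which of them are stable to collective perturbations. Wherever a continuum of them is stable, the firing rate of the population would retain a graded memory of past input, which the fixed points of the existing mean-field equations cannot represent.
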